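\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\KD}{KD45(\mathbf{G})}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\hist}{\mathrm{hist}}
\newenvironment{pf}{\trivlist\item[\hskip\labelsep{\it Proof:\/}]\ignorespaces}{\hfill$\blacksquare$\endtrivlist}

\begin{document}

\title{Admissible rules and unification for the modal $KD45$ extension of G\"odel fuzzy logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Admissible rules and unification for $\KD$}
\institute{}
\maketitle

\begin{abstract}
The relational and the possibilistic semantics of the G\"odel modal logic $\KD$ have the same valid formulas. In this paper we show that they do not have the same truth-preserving rules, and that both are far from capturing the admissible rules of the logic. More precisely, for finite single-conclusion rules without parameters, admissibility in $\KD$ is PSPACE-complete, while preservation of truth in possibilistic models is in coNP. We also prove that the admissible rules have no basis in finitely many variables, and that unification in $\KD$ is nullary.
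\end{abstract}

\section{Introduction}

{\em Possibilistic logic} \cite{DLP} describes the beliefs of an agent by a map $\pi:W\to[0,1]$, with supremum $1$, on a set of worlds. If the propositions are those of G\"odel fuzzy logic, every world $w$ gives a formula $\varphi$ a degree $e(w,\varphi)$, and $\varphi$ receives the possibility and necessity degrees
\begin{itemize}
\item[] $\Pi(\varphi)=\sup_{w\in W}\min(\pi(w),e(w,\varphi))$,

$N(\varphi)=\inf_{w\in W}(\pi(w)\Rightarrow e(w,\varphi))$.
\end{itemize}
Here $x\Rightarrow y$ is $1$ if $x\le y$, and $y$ otherwise. Bou, Esteva, Godo and Rodr\'iguez \cite{BEGR} took these degrees as the values of $\Diamond\varphi$ and $\Box\varphi$. They identified the resulting logic with $\KD$, the logic of the serial, transitive and euclidean $[0,1]$-valued Kripke frames, which had been axiomatized by Caicedo and Rodr\'iguez \cite{CR}. Their proof was later corrected in \cite{RTEG}. So a large class of frames can be replaced by a much simpler one without changing the valid formulas.

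Such a replacement can still add sound inference rules, and we will see that this one does. There is a limit to what can be added. A rule is {\em admissible} if the set of theorems is closed under its substitution instances, and the admissible rules form the strongest finitary structural consequence relation that has the given theorems \cite{Ryb}. We ask how far the possibilistic semantics is from this limit.

For the two logics that $\KD$ combines, the limit brings little that is new. Every admissible rule of G\"odel logic is derivable \cite{DW}. Classical $KD45$ has projective unification \cite{Kost,BG}, so every unifiable formula has a most general unifier, and every admissible rule with a unifiable premise is derivable \cite{Dzik}. In both logics admissibility is in coNP. We prove that $\KD$ behaves differently:
\begin{itemize}
\item Admissibility is PSPACE-complete (Theorem \ref{complexity}). The lower bound holds already for rules without $\Box$, without nested modalities, and with a unifiable premise.
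\item The admissible rules have no basis in finitely many variables, even over all the rules that preserve truth in possibilistic models (Theorem \ref{basis}).
\item Unification is nullary: every unifier of $(x\vee y)\wedge((\Diamond x\wedge\Diamond y)\to\Diamond(x\wedge y))$ has a strictly more general one (Theorem \ref{nullary}).
\end{itemize}
All three results come from a characterization of admissibility by a game on possibilistic models (Theorem \ref{criterion}). As far as we know, even the decidability of admissibility in $\KD$ had not been established.

The same three phenomena are known for {\L}ukasiewicz logic \cite{J10,J13,MS}, where the proofs rest on polyhedral geometry. The work closest to our lower bound is that of Je\v r\'abek \cite{J20}. He proves PSPACE-completeness for rules {\em with parameters} in classical modal logics such as $GL.3$, by letting values of parameters alternate with values of variables. Our rules have no parameters. Their role is taken by the distribution $\pi$, which no substitution can alter. The general idea of relating unifiers to extension properties of models goes back to Ghilardi \cite{Ghi}.

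The next section fixes the notation and provides two tools. We then introduce the game and characterize admissibility, and after that we derive the three results above. We end with some open problems. The more technical verifications are collected in an appendix.

\section{Possibilistic models and rules}

Formulas are built from a countably infinite set $Var$ of variables with $\wedge,\vee,\to,\bot,\Box$ and $\Diamond$, and $\neg,\top,\leftrightarrow$ are the usual abbreviations. A {\em modal atom} is a formula $\Box\alpha$ or $\Diamond\alpha$. The letter $\Sigma$ always denotes a finite set of formulas closed under subformulas.

\begin{definition}
A {\em possibilistic model} is a triple $(W,\pi,e)$ with $\pi:W\to[0,1]$, $\sup_w\pi(w)=1$ and $e:W\times Var\to[0,1]$. The map $e$ is extended to all formulas by reading $\wedge,\vee,\to,\bot$ as $\min,\max,\Rightarrow,0$ and putting
$$e(w,\Box\alpha)=\inf_{u\in W}(\pi(u)\Rightarrow e(u,\alpha)),\qquad e(w,\Diamond\alpha)=\sup_{u\in W}\min(\pi(u),e(u,\alpha)).$$
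\end{definition}

We call the expression under the infimum or supremum the {\em term} of $u$. In a {\em relational model} $(W,R,e)$, the number $\pi(u)$ is replaced by $R(w,u)$. A formula is {\em true} in a model if it has value $1$ at every world. We use the following published result.

\begin{theorem}[\cite{BEGR,CR,RTEG}]\label{known}
The theorems of $\KD$ are the formulas true in all possibilistic models. They are also the formulas true in all relational models that satisfy $\sup_uR(w,u)=1$, $\min(R(w,u),R(u,v))\le R(w,v)$ and $\min(R(w,u),R(w,v))\le R(u,v)$ for all $w,u,v$.
\end{theorem}

A substitution $\sigma$ is a {\em unifier} of $\varphi$ if $\sigma\varphi$ is a theorem. A {\em rule} has finitely many premises and one conclusion. We write it $\varphi/\psi$, where $\varphi$ is the conjunction of the premises. It is {\em admissible} if every unifier of $\varphi$ is a unifier of $\psi$.

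For a model $M$, let $\sigma M$ be the model on the same frame that gives $p$ the value $e(w,\sigma p)$ at $w$. It gives every formula $\alpha$ the value $e(w,\sigma\alpha)$. Hence a rule that preserves truth in all possibilistic models is admissible.

\begin{proposition}
The rule $\neg p\vee\Diamond p\,/\,\Box\neg p\vee\Diamond p$ preserves truth in all possibilistic models, but not in all the relational models of Theorem \ref{known}.
\end{proposition}

\begin{pf}
Let the premise be true in a possibilistic model. The value of $\Diamond p$ does not depend on the world. If it is below $1$, then $\neg p$ is true, and so is $\Box\neg p$.

Now take two worlds $w,v$, with $R(w,w)=R(v,v)=1$ and $R(w,v)=R(v,w)=1/2$. Put $e(w,p)=0$ and $e(v,p)=1$. The premise is true, and the conclusion has value $1/2$ at $w$.
\end{pf}

Note also that {\em $\varphi$ is unifiable iff it is true in a one-world model with a two-valued evaluation $g$}. Indeed, a unifier turns any such model into one where $\varphi$ is true. Conversely, if all the worlds of a model carry $g$, then $\Box\alpha$ and $\Diamond\alpha$ have the value of $\alpha$. So replacing the variables by $\bot$ or $\top$ according to $g$ is a unifier.

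Our first tool is a finite semantics. The rounding device is due to Caicedo, Metcalfe, Rodr\'iguez and Rogger \cite{CMRR}; see also \cite[Sect.~5]{RTEG}.

\begin{definition}
Let $T=\{0=t_0<\dots<t_m=1\}$, and let $\lfloor x\rfloor$ and $\lceil x\rceil$ denote $x$ rounded down and up to $T$. A {\em rounded model} is a tuple $(W,\pi,e,T)$, where $W$ is finite and non-empty, $\pi:W\to[0,1]$ satisfies $\lceil\max_w\pi(w)\rceil=1$, and $e:W\times Var\to[0,1]$ has finite range. Formulas are evaluated as before, except that the value of $\Box\alpha$ is rounded down and that of $\Diamond\alpha$ is rounded up. The $t_j$ are the {\em marks} of the model and the intervals $(t_j,t_{j+1}]$ are its {\em gaps}.
\end{definition}

In a rounded model, the value of a formula at $w$ is either a mark or the value of a variable at $w$.

\begin{lemma}\label{rounded}
\begin{itemize}
\item[i)] Every rounded model has the same true formulas as some possibilistic model.
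\item[ii)] Given $\Sigma$ and a world $w_0$ of a possibilistic model, there is a rounded model on at most $|\Sigma|+2$ of its worlds, including $w_0$, with at most $|\Sigma|+2$ marks, in which the formulas of $\Sigma$ keep their values.
\end{itemize}
\end{lemma}

\begin{pf}
i) Take as worlds the pairs $(w,h)$, where $h$ is an increasing bijection of $[0,1]$ that fixes every mark. Put $\pi'(w,h)=h(\pi(w))$ and $e'((w,h),p)=h(e(w,p))$. Each $h$ commutes with the propositional connectives, $\inf_hh(x)=\lfloor x\rfloor$, and $\sup_hh(x)=\lceil x\rceil$. So $\pi'$ is normalized, and $e'((w,h),\alpha)=h(e(w,\alpha))$ by induction on $\alpha$.

ii) The marks are $0$, $1$ and the values of the modal atoms of $\Sigma$. For each of these atoms keep a {\em witness}, that is, a world whose term rounds to the value of the atom. Keep also $w_0$ and a world $u$ with $\lceil\pi(u)\rceil=1$. Set the variables outside $\Sigma$ to $0$. The claim follows by induction.
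\end{pf}

Thus the theorems of $\KD$ are the formulas true in all rounded models. Moreover, preservation of truth in possibilistic models is in coNP, since only the order of the numbers in a rounded model matters.

Our second tool lets us describe formulas by procedures. Think of $[0,1]$ as time. Given a finite set $Y$ and a valuation $u:Y\to[0,1]$, we say that $y$ {\em expires} at time $u(y)$, provided $u(y)<1$. The {\em events} of $u$ are the set $u^{-1}(0)$, which may be empty, and the non-empty sets $u^{-1}(s)$ for $0<s<1$. The {\em history} $\hist(u,t)$ lists, in order, the events that occur strictly before $t$. In particular, $\hist(u,0)$ is the empty list. The next lemma is a form of the known description of G\"odel truth functions \cite{Ger}.

\begin{lemma}\label{histories}
Let $H$ be a non-empty set of histories over $Y$, closed under prefixes. There is a propositional formula $\chi_H$ over $Y$ such that $u(\chi_H)\ge t$ iff $\hist(u,t)\in H$, for all $u$ and $t$.
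\end{lemma}

\begin{pf}
See Appendix.
\end{pf}

By a {\em procedure} we mean a deterministic device that reads the events one at a time, without their times, and after each event may switch off some of its outputs for good. Apply Lemma \ref{histories} to the set of histories after which a given output is still on. We obtain a formula whose value is the time at which that output is switched off, or $1$ if this never happens. We identify the output with this formula. Any formulas may then be substituted for the inputs.

Finally, put $c_t(x)=x$ if $x<t$, and $c_t(x)=1$ otherwise. For $t>0$ the map $c_t$ commutes with the propositional connectives. Write $x\equiv_ty$ for $c_t(x)=c_t(y)$. This relation is compatible with those connectives, and also with rounding when $t$ is a mark. For $t>0$, a {\em copy} $w^t$ of a world $w$ is a new world that gives each variable $p$ the value $c_t(e(w,p))$.

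\section{A game for admissibility}

Fix $\Sigma$ and $\varphi\in\Sigma$. The {\em type} of a world $w$ at time $t$ is
$$\tp(w,t)=\{\alpha\in\Sigma: e(w,\alpha)\ge t\}.$$
As time passes, variables expire, and each world $w$ stops counting for the modal operators at time $\pi(w)$. A substitution controls the first kind of change but not the second. This suggests a game between two players, Keeper and Spoiler.

\begin{definition}
A {\em position} consists of a finite set $I$ of indices, a non-empty set $A\subseteq I$ of {\em live} indices, and a type $\tau_i\subseteq\Sigma$ for each $i\in I$. In a {\em round}, Spoiler chooses a non-empty $A'\subseteq A$, which becomes the set of live indices. Then Keeper chooses, for every $i\in I$, which variables of $\tau_i$ to keep. The new types $\tau'_i\subseteq\tau_i$ are defined by recursion. A formula $\alpha\in\tau_i$ stays in $\tau_i'$ under the following conditions:
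\begin{center}
\begin{tabular}{l@{\qquad}l}
$\alpha=p$ & Keeper keeps $p$ at $i$\\
$\alpha=\bot$ & never\\
$\alpha=\beta\wedge\gamma$ & $\beta\in\tau'_i$ and $\gamma\in\tau'_i$\\
$\alpha=\beta\vee\gamma$ & $\beta\in\tau'_i$ or $\gamma\in\tau'_i$\\
$\alpha=\beta\to\gamma$ & $\beta\notin\tau'_i$ or $\gamma\in\tau'_i$\\
$\alpha=\Box\beta$ & $\beta\in\tau'_k$ for all $k\in A'$\\
$\alpha=\Diamond\beta$ & $\beta\in\tau'_k$ for some $k\in A'$.
\end{tabular}
\end{center}
A position is {\em safe} if Keeper has a strategy that keeps $\varphi$ in the types of all indices, live or not, through any number of rounds.
\end{definition}

Three facts are immediate from the definition.
\begin{description}
\item[(G1)] Every type of a safe position contains $\varphi$.
\item[(G2)] If Spoiler repeats his previous move and Keeper keeps all variables, then no type changes.
\item[(G3)] A safe position stays safe when $I$ and $A$ are replaced by subsets $I_0$ and $A_0$ with $\emptyset\ne A_0\subseteq I_0$.
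\end{description}
The next lemma connects rounds with models.

\begin{lemma}\label{step}
Let $s<s'$ be consecutive marks of a rounded model, and suppose that no variable of $\Sigma$ takes a value in $(s,s')$. Then the types $\tp(w,s')$, for $w\in W$, result from the types $\tp(w,s)$ by a round in which Spoiler chooses $\{w:\pi(w)>s\}$ and Keeper keeps $p$ at $w$ iff $e(w,p)\ge s'$.
\end{lemma}

\begin{pf}
See Appendix.
\end{pf}

\begin{definition}
Let $M=(W,\pi,e,T)$ be a rounded model. For $j<m$, the position $P_j(M)$ has as indices the types $\tp(w,t)$ with $w\in W$ and $t\in(t_j,t_{j+1}]$. Each index is its own initial type, and it is live if it equals some such $\tp(w,t)$ with $t\le\pi(w)$. We call $M$
\begin{itemize}
\item {\em safe} if all the positions $P_j(M)$ are safe;
\item {\em closed} if for all $w\in W$ and $t\in(0,1]$ there is $w'\in W$ such that, for every variable $p\in\Sigma$, $e(w',p)\equiv_te(w,p)$ and $e(w',p)\in[0,t)\cup T$.
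\end{itemize}
\end{definition}

We first show that unifiers produce safe models. For this we turn the moves of Spoiler into a possibility distribution.

Let $N=(W,\pi,e,T)$ be a rounded model, $\sigma$ a substitution and $j<m$. Let $I$ and $A$ be the indices and the live indices of $P_j(\sigma N)$. Fix $s_1\in(t_j,t_{j+1})$ such that neither $\pi$ nor $e$ takes a value in $[s_1,t_{j+1})$. For each $i\in I$ fix $w_i\in W$ and $\lambda_i\in(t_j,s_1]$ such that $i=\tp(w_i,\lambda_i)$ in $\sigma N$, with $\lambda_i\le\pi(w_i)$ if $i\in A$.

Given moves $A\supseteq A_1\supseteq\dots\supseteq A_r\neq\emptyset$, choose numbers $s_1<s_2<\dots<s_{r+1}=1$. The corresponding {\em continuation} of $N$ at $j$ is the rounded model $N'=(W',\pi',e',T')$ with marks $t_0,\dots,t_j,s_1,\dots,s_{r+1}$ and the following worlds:
\begin{itemize}
\item for each $w\in W$, a copy $w^{s_1}$ with $\pi'(w^{s_1})=\min(\pi(w),s_1)$;
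\item for each $i\in I$, a further copy $v_i=w_i^{\lambda_i}$. We put $\pi'(v_i)=0$ if $i\notin A_1$, and otherwise $\pi'(v_i)=s_{k+1}$ for the greatest $k$ with $i\in A_k$.
\end{itemize}

\begin{lemma}\label{continuation}
\begin{itemize}
\item[i)] For every formula $\alpha$ and every world $w^t$ of a continuation, $c_{s_1}(e'(w^t,\alpha))=c_t(e(w,\alpha))$.
\item[ii)] If $\sigma\varphi$ is true in all continuations of $N$ at $j$, then $P_j(\sigma N)$ is safe. In particular, $\sigma N$ is safe whenever $\sigma$ is a unifier of $\varphi$.
\end{itemize}
\end{lemma}

\begin{pf}
Part i) is proved in the appendix. For ii), note that the worlds with $\pi'>s_k$ are exactly the $v_i$ with $i\in A_k$, and that no variable has a value in $[s_1,1)$ in $N'$.

Let $\Sigma'$ be the set of subformulas of the formulas $\sigma\alpha$, $\alpha\in\Sigma$. By i), the $\Sigma'$-type of $v_i$ at $s_1$ in $N'$ is that of $w_i$ at $\lambda_i$ in $N$. By Lemma \ref{step}, its $\Sigma'$-type at $s_{k+1}$ is obtained by playing $A_1,\dots,A_k$ with all variables kept. So it depends only on these $k$ moves. Hence the following is a well-defined strategy in $P_j(\sigma N)$: in round $k$, keep $p$ at $i$ iff $e'(v_i,\sigma p)\ge s_{k+1}$.

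Now apply Lemma \ref{step} to $\sigma N'$ and $\Sigma$. Under this strategy, the type of $i$ after round $k$ is $\tp(v_i,s_{k+1})$ in $\sigma N'$. It contains $\varphi$ because $\sigma\varphi$ is true in $N'$.
\end{pf}

The converse is the main step. We build a unifier that follows a given safe model for as long as it can, and then hands control to Keeper.

\begin{lemma}[Realization lemma]\label{realization}
Let $\varphi$ be unifiable, and let $M$ be a closed and safe rounded model. There are a unifier $\sigma$ of $\varphi$ and a model $M^+$ such that $\sigma M^+$ and $M$ agree on $\Sigma$. The model $M^+$ is obtained from $M$ by assigning marks as values to some variables outside $\Sigma$.
\end{lemma}

\begin{pf}
Take variables $z_0,\dots,z_{m-1}$ outside $\Sigma$, and let $M^+$ give $z_j$ the value $t_j$ at every world. Then $\Diamond z_j$ also has value $t_j$. Let $V$ be the set of variables in $\Sigma$, and let $Q$ consist of the modal atoms in $\Sigma$ and the formulas $\Diamond z_j$. For $j<m$, let $G_j\ne\emptyset$ be the set of members of $Q$ with value $t_j$ in $M^+$.

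Every formula of $\Sigma$ is a propositional formula over $Y=V\cup Q$, and every world of a model defines a valuation of $Y$. With $w$ ranging over the worlds of $M^+$, put
$$H=\{\hist(w,t):0\le t\le1\},\qquad H^+=\{\hist(w,t):0\le t\le\pi(w)\}.$$
Let $H^Q$ be the set of prefixes of the history $(G_0,\dots,G_{m-1})$ over $Q$, and define
$$\kappa=\chi_{H^Q}\wedge\Box\chi_{H^+}.$$
Informally, the value of $\kappa$ is the time at which a model stops looking like $M^+$.

Say that $\eta\in H$ has {\em rank} $j$ if the members of $Q$ occurring in it are those of $G_0\cup\dots\cup G_j$. The empty history has rank $-1$, and for $t\in(t_j,t_{j+1}]$ the history $\hist(w,t)$ has rank $j$. We need two observations.
\begin{description}
\item[a.] For a valuation $u$ of $Y$ and $t>0$, the history $\eta=\hist(u,t)$ determines how $c_t\circ u$ orders $Y\cup\{\bot,\top\}$. So it determines the set $\tau(\eta)=\{\alpha\in\Sigma:u(\alpha)\ge t\}$. If $\eta\in H$ has rank $j\ge0$, then $\tau(\eta)$ is an index of $P_j(M)$, and this index is live if $\eta\in H^+$.
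\item[b.] If $\eta\in H$ has rank $j<m-1$, there is an event $E_\eta$ with $E_\eta\cap Q=G_{j+1}$ such that $\eta$ followed by $E_\eta$ lies in $H$. For empty $\eta$, take the first event of any world. For $\eta=\hist(w,t)$ with $t>0$, take the world $w'$ given by closedness. It has the same history before $t$, and its next event occurs at $t_{j+1}$.
\end{description}

The {\em first procedure} has inputs $Y$ and $\kappa$. It stores a history $\eta\in H$, initially empty. On an event $E$ that occurs before $\kappa$ expires, it acts as follows:
\begin{enumerate}
\item if $\eta$ followed by $E$ lies in $H$, it appends $E$ to $\eta$;
\item otherwise, if $\eta$ has rank $j<m-1$ and $E\cap Q=G_{j+1}$, it appends $E_\eta$;
\item otherwise it does nothing.
\end{enumerate}
It has an output $\gamma_\tau$ for each $\tau\subseteq\Sigma$. When $\kappa$ expires, it switches off all these outputs, except $\gamma_{\tau(\eta)}$ if $\eta$ is non-empty, and stops.

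The {\em second procedure} has inputs $Y$, $\kappa$ and all the $\Diamond\gamma_\tau$, and an output $\sigma p$ for each $p\in V$. Until $\kappa$ expires it computes $\eta$ in the same way, and it switches off $\sigma p$ when an event containing $p$ is appended. When $\kappa$ expires there are two cases.
\begin{itemize}
\item If this happens at the first event, it switches off the $\sigma p$ with $g(p)=0$ and stops. Here $g$ is a fixed two-valued evaluation making $\varphi$ true in a one-world model.
\item Otherwise, let $j$ be the rank of $\eta$. The procedure simulates a play from $P_j(M)$ in which Keeper follows a fixed winning strategy. A round is played at the present event, and at each later event at which some $\Diamond\gamma_\tau$ expires. Spoiler's move is the set of those $\tau$ for which $\Diamond\gamma_\tau$ is unexpired after the event. The output $\sigma p$ is switched off when Keeper drops $p$ at the index $\tau(\eta)$.
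\end{itemize}
On inputs for which these instructions are undefined, the procedures stop. This defines $\sigma$ on $V$, and we let it fix the other variables.

In $M^+$, the formula $\kappa$ and all the $\Diamond\gamma_\tau$ have value $1$, and case 1 applies at every event. So $\sigma M^+$ and $M$ agree on $V$, and hence on $\Sigma$.

It remains to show that $\varphi$ is true in $\sigma N$ for every rounded model $N=(U,\rho,f,S)$. The value $\delta$ of $\kappa$ in $N$ is a mark and does not depend on the world. If $\delta=0$, all the worlds of $\sigma N$ agree with $g$ on $V$, and we are done. Otherwise, let $\eta_u$ be the last history stored at the world $u$.

\medskip\noindent{\bf Claim 1.} {\em If $\delta>0$, all the $\eta_u$ have the same rank $j\ge0$, and $\tau(\eta_u)=\tp(u,\delta)$ in $\sigma N$. Moreover, $\eta_u\in H^+$ whenever $\rho(u)\ge\delta$.}

\medskip\noindent{\bf Claim 2.} {\em If $0<\delta<1$, all the worlds simulate the same legal play from $P_j(M)$, and $\tp(u,1)$ in $\sigma N$ is the type of the index $\tau(\eta_u)$ at the end of this play.}

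\medskip\noindent Both claims are proved in the appendix. If $\delta=1$, then $\varphi\in\tp(u,1)$ by Claim 1 and (G1). If $\delta<1$, the same follows from Claim 2, since Keeper's strategy is winning.
\end{pf}

\begin{lemma}\label{small}
If $\psi\in\Sigma$ is not true in some closed and safe rounded model, then it is not true in one with $O(|\Sigma|^2)$ worlds and $O(|\Sigma|^3)$ marks.
\end{lemma}

\begin{pf}
See Appendix.
\end{pf}

\begin{theorem}[Admissibility criterion]\label{criterion}
Let $\Sigma$ be the set of subformulas of $\varphi$ and $\psi$. The rule $\varphi/\psi$ is not admissible in $\KD$ iff $\varphi$ is unifiable and there is a closed rounded model, safe for $\varphi$, in which $\psi$ is not true.
\end{theorem}

\begin{pf}
If the condition holds, Lemma \ref{realization} gives a unifier $\sigma$ of $\varphi$ such that $\sigma\psi$ is not true in $M^+$.

Conversely, let $\sigma$ unify $\varphi$, and let $\sigma\psi$ fail to be true in a rounded model $N$. Add to $N$, with possibility degree $0$, the finitely many distinct copies $w^t$ of its worlds. The modal atoms keep their values. So, for every formula $\alpha$, we have $e(w^t,\alpha)\equiv_te(w,\alpha)$ and $e(w^t,\alpha)\in[0,t)\cup T$. A copy of a copy is again a copy, and therefore $\sigma N$ is closed. It is safe by Lemma \ref{continuation}, and $\psi$ is not true in it.
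\end{pf}

\section{Complexity, bases and unification}

Our lower bounds use the possibility degrees of mutually exclusive two-valued formulas. Given variables $a_1,\dots,a_n$, put
\begin{equation}\label{labels}
\ell_i=\neg\neg a_i\wedge\bigwedge_{k\ne i}\neg a_k,\qquad d_i=\Diamond\ell_i .
\end{equation}
Once all the $d_i$ are positive, they are under Spoiler's control.

\begin{lemma}\label{control}
Suppose that $d_1,\dots,d_n\in\Sigma$ have positive values in a rounded model $M$. Then $P_0(M)$ has distinct live indices $k_1,\dots,k_n$ with the following property. If Spoiler plays subsets of $\{k_1,\dots,k_n\}$, then after each round, at every index, $d_i$ is in the type iff $k_i$ is live.
\end{lemma}

\begin{pf}
Each $d_i$ has value at least $t_1$, so it lies in all the initial types. Some world with positive possibility degree gives $\ell_i$ the value $1$. This yields a live index $k_i$ that contains $\ell_i$ and no other $\ell_k$. If $\neg\beta$ is in an initial type, then $\beta$ is not, and so $\neg\beta$ survives every round. Thus $\ell_i$ stays at $k_i$ forever, and the claim follows from the clause for $\Diamond$.
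\end{pf}

\begin{theorem}[Complexity]\label{complexity}
Admissibility in $\KD$ is PSPACE-complete. It is PSPACE-hard already for $\Box$-free rules without nested modalities whose premise is unifiable.
\end{theorem}

\begin{pf}
{\em Upper bound.} To verify non-admissibility, guess a two-valued evaluation showing that $\varphi$ is unifiable, and guess a model as in Lemma \ref{small}, given by the order of its values. The types of a single world form a chain, so each position has polynomially many indices. By (G2) we may require Spoiler to shrink the live set in every round after the first. The game then has at most $|I|$ rounds, and safety is decided in alternating polynomial time, that is, in PSPACE. The other conditions are checked in polynomial time. The bound follows from Theorem \ref{criterion} and Savitch's theorem.

{\em Lower bound.} Let $\Phi=\forall x_1\exists y_1\dots\forall x_n\exists y_n\,\theta$ be a quantified Boolean sentence with $n\ge1$ and $\theta$ in conjunctive normal form. Take variables $a_i^b$ and $y_i^b$ for $1\le i\le n$ and $b\in\{0,1\}$. Build formulas $d_i^b$ from the $2n$ variables $a_i^b$ as in (\ref{labels}). Let $\theta^*$ result from $\theta$ by replacing the literals $x_i,\neg x_i,y_i,\neg y_i$ with $d_i^1,d_i^0,y_i^1,y_i^0$, respectively. Put
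$$\xi=\bigwedge_{i}(d_i^0\vee d_i^1),\qquad \mu_i=\bigvee_{k\le i}(d_k^0\wedge d_k^1),$$
$$\varphi=\xi\to\Big(\theta^*\wedge\bigwedge_i\big((y_i^0\wedge y_i^1)\to\mu_i\big)\Big),\qquad\psi=\neg\bigwedge_{i,b}d_i^b .$$
Substituting $\bot$ for all variables unifies $\varphi$. We show that $\Phi$ is true iff $\varphi/\psi$ is not admissible.

Suppose that $\Phi$ is true, with Skolem functions $f_i(b_1,\dots,b_i)$. Let $\sigma$ fix the $a_i^b$, and let the $\sigma y_i^b$ be the outputs of the following procedure with inputs $d_i^b$. After each event, and for each $i$, it checks whether for every $k\le i$ exactly one of $d_k^0,d_k^1$ is unexpired, say $d_k^{b_k}$. If so, it switches off $\sigma y_i^{1-f_i(b_1,\dots,b_i)}$.

Fix a model and identify these formulas with their values. Choose $b_i$ with $d_i^{b_i}\ge d_i^{1-b_i}$, and put $b_i'=f_i(b_1,\dots,b_i)$. Then $d_i^{b_i}\ge\xi$ and $\sigma y_i^{b_i'}=1$, so $\sigma\theta^*\ge\xi$. If $\mu_i<\xi$, the check for $i$ succeeds at time $\mu_i$, so $\sigma y_i^{1-b_i'}\le\mu_i$ and the $i$-th implication has value $1$. If $\mu_i\ge\xi$, that implication has value at least $\xi$. Hence $\sigma$ unifies $\varphi$. But $\sigma\psi=\psi$ is not a theorem, since all the $d_i^b$ can have value $1$ together.

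Conversely, suppose that the rule is not admissible. By Theorem \ref{criterion} there is a safe model $M$ in which all the $d_i^b$ are positive. Take the indices $k_i^b$ of Lemma \ref{control} and a winning strategy for Keeper in $P_0(M)$. Given bits $b_1,\dots,b_n$, let Spoiler choose in round $i$ all these indices except $k_1^{1-b_1},\dots,k_i^{1-b_i}$.

Follow the type of one fixed index. After round $i$ it contains $\varphi$ and $\xi$, but not $\mu_i$. So it contains $\theta^*$, and it omits $y_i^{1-b_i'}$ for some bit $b_i'$, which we can choose as a function of $b_1,\dots,b_i$. After round $n$, every clause of $\theta$ has a literal whose translation is still in the type. That literal is true under $x_i=b_i$ and $y_i=b_i'$. Hence $\Phi$ is true.
\end{pf}

A {\em basis} is a set of admissible rules which, when added to the theorems, modus ponens and necessitation, makes all admissible rules derivable. For $n\ge3$, take $d_1,\dots,d_n$ as in (\ref{labels}), let $\mu=d_1\wedge\dots\wedge d_n$, and consider the rule
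$$(R_n)\qquad\bigvee_{i<i'}\big((d_i\vee d_{i'})\to\mu\big)\ \Big/\ \neg\mu .$$
Its premise is true iff the least of the values of $d_1,\dots,d_n$ occurs at least twice.

\begin{theorem}[No finite basis]\label{basis}
Let $n\ge2^k+2$. The rule $R_n$ is admissible. It is not derivable using the theorems of $\KD$ and the substitution instances of
\begin{itemize}
\item[i)] the rules that preserve truth in possibilistic models,
\item[ii)] the rules whose premise is not unifiable, and
\item[iii)] the admissible rules with at most $k$ variables.
\end{itemize}
In particular, the admissible rules of $\KD$ have no basis in finitely many variables.
\end{theorem}

\begin{pf}
If all the $d_i$ are positive in $M$, let Spoiler play $\{k_2,\dots,k_n\}$ in $P_0(M)$, in the notation of Lemma \ref{control}. Then $\mu$ leaves every type and each $d_i\vee d_{i'}$ stays, so the premise is lost. Thus $M$ is not safe, and $R_n$ is admissible by Theorem \ref{criterion}.

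Let $\mathcal K$ be the class of rounded models in which the premise of $R_n$ is true, the values of $\pi$ are marks, and each world gives one of $a_1,\dots,a_n$ the value $1$ and every other variable the value $0$. Let $\Gamma$ be the set of formulas true throughout $\mathcal K$. It contains all theorems and the premise of $R_n$. It does not contain $\neg\mu$: take one world for each $a_i$, with $\pi=1$. So it suffices to show that $\Gamma$ is closed under the instances of the listed rules.

For i) this follows from Lemma \ref{rounded}. Next, since $n\ge3$, the class $\mathcal K$ contains a two-valued one-world model. So $\sigma\varphi\in\Gamma$ implies that $\varphi$ is unifiable, and this settles ii).

For iii), let $\varphi/\psi$ be admissible with at most $k$ variables. Let $\sigma\varphi\in\Gamma$ and $N\in\mathcal K$. Among the worlds of $N$ with the same evaluation, keep only one with the greatest $\pi$. Then take as marks just $0$ and the remaining values of $\pi$. Neither step changes the value of a formula. Now every positive mark is the value of some $d_i$, and all values of formulas are marks. In particular $\sigma N$ is closed. We show that every continuation $N'$ of $N$, at any $j$, lies in $\mathcal K$. Then $\sigma N$ is safe by Lemma \ref{continuation}, and Theorem \ref{criterion} implies that $\sigma\psi$ is true in $N$.

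The conditions on $\pi'$ and on the variables are clear. By Lemma \ref{continuation} i), the value of $d_i$ is unchanged in $N'$ if it is at most $t_j$ in $N$, and is at least $s_1$ otherwise. So, if $\mu$ has value at most $t_j$ in $N$, the least value still occurs twice.

Otherwise $j=0$, by our choice of the marks. No formula takes a value in $(0,t_1)$ in $\sigma N$, so an index of $P_0(\sigma N)$ is determined by the variables it contains. Hence $|I|\le2^k\le n-2$. Only the worlds $v_i$, $i\in I$, can have $\pi'>s_1$. So at least two of $d_1,\dots,d_n$ have value exactly $s_1$ in $N'$, and none has a smaller value. Again $N'\in\mathcal K$.
\end{pf}

A unifier $\sigma$ of $\varphi$ is {\em more general} than $\sigma'$ if there is a substitution $\vartheta$ such that $\vartheta\sigma p\leftrightarrow\sigma'p$ is a theorem for each variable $p$ of $\varphi$. A set of unifiers is {\em complete} if every unifier has a more general one in the set. A logic has {\em nullary} unification if some formula has no minimal complete set of unifiers.

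\begin{theorem}[Unification type]\label{nullary}
The formula
$$\varphi=(x\vee y)\wedge\big((\Diamond x\wedge\Diamond y)\to\Diamond(x\wedge y)\big)$$
is unifiable in $\KD$, and each of its unifiers has a strictly more general one. Hence unification in $\KD$ is nullary.
\end{theorem}

\begin{pf}
Substituting $\top$ for $x$ and $y$ is a unifier. Let $\Sigma$ be the set of subformulas of $\varphi$. Call a type an {\em $x$-type} if it contains $x$ but not $y$, and define {\em $y$-types} symmetrically.

A position $P_j(M)$ with a live $x$-type and a live $y$-type is not safe. Indeed, $\Diamond x$ and $\Diamond y$ then lie in all its types. Let Spoiler choose these two indices. To save $x\vee y$, Keeper must keep $x$ at the first and $y$ at the second. Then $\Diamond x\wedge\Diamond y$ stays and $\Diamond(x\wedge y)$ does not.

For $r\ge1$, let $M_r$ have the marks $t_k=k/(r+1)$, $0\le k\le r+1$, and the worlds $w_*,w_0,\dots,w_r$, with the values below. All other variables have value $0$.
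\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c}
 & $\pi$ & $x$ & $y$\\ \hline
$w_*$ & $1$ & $1$ & $1$\\
$w_k$, $k$ even & $t_{k+1}$ & $1$ & $t_k$\\
$w_k$, $k$ odd & $t_{k+1}$ & $t_k$ & $1$
\end{tabular}
\end{center}
This model is closed, and $\varphi$ is true in it. For even $j$, every live type of $P_j(M_r)$ contains $x$. Keeper wins by dropping $y$ at these indices in the first round and keeping everything else forever, since this removes $\Diamond y$. The case of odd $j$ is symmetric. So Lemma \ref{realization} gives a unifier $\sigma_r$ such that $\sigma_rM_r^+$ agrees with $M_r$ on $x$ and $y$.

Let $\sigma$ be any unifier, and let $r$ exceed the total number of modal atoms occurring in $\sigma x$ and $\sigma y$. We claim that $\sigma$ is not more general than $\sigma_r$. Suppose that it is, by way of $\vartheta$, and put $N=\vartheta M_r^+$. Then $\sigma N$ agrees with $M_r$ on $x$ and $y$. Form $N_0$ from $N$ by keeping as marks only $0$, $1$ and the values of the modal atoms occurring in $\sigma x$ and $\sigma y$. The values of $\sigma x$ and $\sigma y$ do not change.

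Some $t_k$ with $1\le k\le r$ is no longer a mark, so $t_k$ and $t_{k+1}$ lie in one gap of $N_0$. In $\sigma N_0$, the types $\tp(w_{k-1},t_k)$ and $\tp(w_k,t_{k+1})$ are live in the position of this gap. One is an $x$-type and the other is a $y$-type. This contradicts Lemma \ref{continuation} ii), and proves the claim.

We finish as in the theory of filtering unification \cite{GS}. With a fresh variable $z$, put
$$\sigma'p=(\neg\Diamond z\wedge\sigma p)\vee(\neg\neg\Diamond z\wedge\sigma_rp),\qquad p\in\{x,y\}.$$
In each model, $\neg\Diamond z$ is constantly $0$ or constantly $1$, so $\sigma'$ is a unifier. Substituting $\bot$ or $\top$ for $z$ shows that it is more general than both $\sigma$ and $\sigma_r$. By the claim, $\sigma$ is not more general than $\sigma'$.
\end{pf}

\section{Conclusions}

We have measured the distance between the possibilistic semantics of $\KD$ and the strongest consequence relation with the same theorems. The former is in coNP. The latter is PSPACE-complete, and it cannot be reached from the former by adding rules in boundedly many variables. Both lower bounds exploit the fact that a substitution has no control over the order of the possibility degrees.

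Several problems remain open. The first is to find an explicit basis, necessarily infinite, for the admissible rules. The second is to treat rules with parameters, for which the reduction to polynomially many worlds in Lemma \ref{small} does not seem to be available. The third is to determine the complexity of admissibility for non-normalized distributions, that is, for the logic $K45(\mathbf G)$ of \cite{RTEG}.

\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{histories}}

\begin{pf}
Let $\eta=(E_0,\dots,E_k)$ be a non-empty history. Put $y_0=\bot$ and choose $y_i\in E_i$ for $1\le i\le k$. With $Z_i=(Y\cup\{\top\})\setminus(E_0\cup\dots\cup E_i)$, define
$$\nu_\eta=\Big(\bigwedge_{i\le k}\ \bigwedge_{y\in E_i}(y\leftrightarrow y_i)\Big)\to\bigvee_{i\le k}\ \bigvee_{y\in Z_i}(y\to y_i).$$
If $\eta$ is a prefix of $\hist(u,1)$, then $u(\nu_\eta)=u(y_k)$, the time of the last event of $\eta$.

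Conversely, suppose that $u(\nu_\eta)<1$. Then $u(y)>u(y_i)$ for all $i\le k$ and $y\in Z_i$. So $0=u(y_0)<\dots<u(y_k)<1$, and the consequent has value $u(y_k)$. The antecedent has a greater value, which forces $u(y)=u(y_i)$ for $y\in E_i$. Thus $\eta$ is a prefix of $\hist(u,1)$.

Let $\chi_H$ be the conjunction of the $\nu_\eta$ over the finitely many histories $\eta\notin H$. Its value is the time of the first event that takes the history out of $H$, or $1$ if there is no such event. This value is at least $t$ iff $\hist(u,t)\in H$.
\end{pf}

\medskip\noindent{\bf Proof of Lemma \ref{step}}

\begin{pf}
No formula of $\Sigma$ takes a value in $(s,s')$. We check that the types at $s'$ satisfy the clauses of a round. This is clear for variables, $\bot$, $\wedge$ and $\vee$.
\begin{itemize}
\item Let $\beta$ and $\gamma$ have values $b$ and $c$ at $w$. If $(b\Rightarrow c)\ge s'$, then $(b\Rightarrow c)\ge s$, and $b\ge s'$ implies $c\ge s'$. If $s\le(b\Rightarrow c)<s'$, then $b>c=s$, so $b\ge s'>c$.
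\item If $\Box\beta$ has value at least $s'$ and $\pi(u)>s$, then $e(u,\beta)\ge\min(\pi(u),s')>s$, so $e(u,\beta)\ge s'$. If $\Box\beta$ has value $s$, the term of some $u$ lies in $[s,s')$, and then $e(u,\beta)=s<\pi(u)$.
\item The value of $\Diamond\beta$ is at least $s'$ iff some term exceeds $s$. This holds iff $\pi(u)>s$ and $e(u,\beta)\ge s'$ for some $u$.
\end{itemize}
These clauses determine the new types uniquely.
\end{pf}

\medskip\noindent{\bf Proof of Lemma \ref{continuation} i)}

\begin{pf}
We argue by induction on $\alpha$. Every world of $N'$ has the form $w^t$ with $t_j<t\le s_1$. The claim holds for variables because $c_{s_1}\circ c_t=c_t$. It passes through the propositional connectives because both maps commute with them.

Let $\alpha$ be $\Box\beta$ or $\Diamond\beta$. Its value in $N$ is a mark. We must show that this value is unchanged in $N'$ if it is at most $t_j$, and becomes at least $s_1$ otherwise.

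The worlds $v_i$ with $i\notin A_1$ can be ignored, as they have possibility degree $0$. Every other world $w^t$ satisfies $c_{s_1}(\pi'(w^t))=c_t(\pi(w))$. So, by the induction hypothesis, the term of $w^t$ in $N'$ equals the term of $w$ in $N$ if the latter is below $t$, and is at least $s_1$ otherwise. Recall also that $N$ and $N'$ have the same marks below $s_1$.
\begin{itemize}
\item If $\Box\beta$ has value at most $t_j$ in $N$, the least term in $N$ is below $t_{j+1}$, hence below $s_1$. It is reproduced by some $w^{s_1}$, and no term in $N'$ is smaller. Otherwise all the terms in $N$ are at least $t_{j+1}$, so all those in $N'$ are at least $s_1$.
\item If $\Diamond\beta$ has value at most $t_j$ in $N$, all the terms are unchanged. Otherwise some $w^{s_1}$ has a term above $t_j$, which rounds up to at least $s_1$.
\end{itemize}
This completes the induction.
\end{pf}

\medskip\noindent{\bf Proof of Claim 1 from Lemma \ref{realization}}

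\begin{pf}
Each $\gamma_\tau$ has value at least $\delta$ everywhere, and hence so does $\Diamond\gamma_\tau$. Thus the two procedures read the same events before $\delta$ and store the same history.

Since $\chi_{H^Q}$ has value at least $\delta>0$, the members of $Q$ that expire before $\delta$ do so in blocks $G_0,\dots,G_j$, for some $j\ge0$, with $G_0$ at time $0$. By induction on the events at a world $u$, the procedures append a set containing $G_i$ exactly when $G_i$ expires. So $\eta_u$ has rank $j$.

Define a valuation $u^*$ of $Y$ by $u^*(p)=f(u,\sigma p)$ for $p\in V$ and $u^*(q)=f(u,q)$ for $q\in Q$. The appended sets are exactly the events of $u^*$ before $\delta$, that is,
\begin{equation}\label{one}
\hist(u^*,\delta)=\eta_u .
\end{equation}
Put $\delta_u=\min(\rho(u),\delta)$. Since $\Box\chi_{H^+}$ has value at least $\delta$, we have $f(u,\chi_{H^+})\ge\delta_u$, and so $\hist(u,\delta_u)\in H^+$. Hence case 1 applies to all the events before $\delta_u$. In particular, $\eta_u\in H^+$ if $\rho(u)\ge\delta$. It also follows that
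\begin{equation}\label{two}
u^*(\alpha)\equiv_{\delta_u}f(u,\alpha)\qquad\mbox{for all }\alpha\in\Sigma .
\end{equation}

We now show, by induction on $\alpha\in\Sigma$, that $f(u,\sigma\alpha)\equiv_\delta u^*(\alpha)$ for all $u$. Only the cases $\alpha=\Box\beta$ and $\alpha=\Diamond\beta$ need an argument. Let $x=f(u,\sigma\beta)$ and $y=f(u,\beta)$. By the induction hypothesis and (\ref{two}), either $x=y$, or both are at least $\min(\rho(u),\delta)$. In either case
$$(\rho(u)\Rightarrow x)\equiv_\delta(\rho(u)\Rightarrow y)\qquad\mbox{and}\qquad\min(\rho(u),x)\equiv_\delta\min(\rho(u),y).$$
Take the minimum, or the maximum, over all worlds and round it. Since $\delta$ is a mark, we get $f(u,\sigma\alpha)\equiv_\delta f(u,\alpha)=u^*(\alpha)$.

Together with (\ref{one}), this gives $\tp(u,\delta)=\tau(\eta_u)$ in $\sigma N$.
\end{pf}

\medskip\noindent{\bf Proof of Claim 2 from Lemma \ref{realization}}

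\begin{pf}
The formula $\gamma_\tau$ has value $1$ at the worlds with $\tau(\eta_u)=\tau$, and value $\delta$ elsewhere. So, for a mark $s$ with $\delta\le s<1$, the value of $\Diamond\gamma_\tau$ exceeds $s$ iff $\tau$ belongs to
$$A_s=\{\tau(\eta_u):\rho(u)>s\}.$$
The sets $A_s$ decrease with $s$, and they are non-empty because $\lceil\max\rho\rceil=1$. By Claim 1 and observation {\bf a}, they consist of live indices of $P_j(M)$. Hence every world simulates the same legal play. It has a round at $\delta$ and at each later mark $s$ at which $A_s$ shrinks, and Spoiler's move at $s$ is $A_s$. In particular, every value of an output $\sigma p$ in $[\delta,1]$ is a mark.

We show that, for every mark $s\ge\delta$, the type $\tp(u,s)$ in $\sigma N$ is the type of the index $\tau(\eta_u)$ after the rounds played strictly before $s$. For $s=\delta$ this is Claim 1. Assume it for $s<1$, and let $s'$ be the next mark. By Lemma \ref{step}, the types at $s'$ result from those at $s$ by a round whose live worlds represent exactly the indices in $A_s$. If a round is simulated at $s$, each world keeps the variables that Keeper keeps at its index, so the two rounds give the same types. If not, Spoiler's previous move is repeated and all variables are kept, so nothing changes by (G2). The claim is the case $s=1$.
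\end{pf}

\medskip\noindent{\bf Proof of Lemma \ref{small}}

\begin{pf}
Let $M=(W,\pi,e,T)$ be the given model. Let $W_0$ consist of a world where $\psi$ has value below $1$, a world $u$ with $\lceil\pi(u)\rceil=1$, and a witness for each modal atom of $\Sigma$. For each $w\in W_0$ and each value $s\notin T$ that a variable of $\Sigma$ takes at $w$, add a world $w[s]$ given by closedness for $w$ and $s$. The resulting submodel has $O(|\Sigma|^2)$ worlds. The formulas of $\Sigma$ keep their values in it, and it is safe by (G3).

It is also closed. Given $w\in W_0$ and $t$, let $s$ be the least value in $[t,1]\setminus T$ of a variable of $\Sigma$ at $w$. Then $w[s]$ serves for $w$ and $t$. If there is no such $s$, then $w$ itself serves. For an added world $w[s]$ and $t\ge s$, the world $w[s]$ itself serves. For $t<s$, we use the world that serves for $w$ and $t$.

Finally, let $X$ consist of $0$, $1$, and the values of $\pi$ and of the formulas of $\Sigma$ in the submodel. Keep only the $O(|\Sigma|^3)$ marks $\lfloor x\rfloor$ and $\lceil x\rceil$ with $x\in X$. Members of $X$ round as before, so the values on $\Sigma$ and closedness are preserved. A new gap either is an old gap, or has no point of $X$ in its interior. In the second case its position equals that of any old gap contained in it. So the model is still safe.
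\end{pf}

\end{document}
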